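\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\A{{\mathcal A}}
\def\Z{{\mathcal Z}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}

\begin{document}

\title{On the determination of higher-order $Z$-tensors by their Pareto spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $Z$-tensor of order $m$ and dimension $n$ can have as many as $2^n-1$ Pareto eigenvalues, whereas a symmetric tensor has only $d=\binom{n+m-1}{m}$ free entries. In this paper, we ask whether these eigenvalues, given as a bare set of numbers, determine the tensor. First, for $m\ge3$, we decide which eigenvalues of the principal sub-tensors of a generic symmetric tensor are algebraically independent: the only obstruction is Hall's matching condition. Then, we prove that the Pareto spectra of symmetric $Z$-tensors form a set of dimension exactly $\min\{d,2^n-1\}$. Finally, when $d<2^n-2^{n-m}$, we show that a generic symmetric $Z$-tensor is determined by its Pareto spectrum among all real symmetric tensors, up to a permutation of the indices. Consequently, there is an explicit threshold $n_m$, asymptotic to $3.403\ldots\,m$, such that the generic inverse problem has a continuum of solutions for $n<n_m$, finitely many for $n=n_m$, and a single one up to permutation for $n>n_m$.
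\end{abstract}

\section{Introduction}\label{Intro}

Eigenvalue problems with complementarity conditions arise when a homogeneous model is subject to one-sided constraints. Since the work of Seeger \cite{See99}, much of their theory has concerned the number of solutions, which may grow exponentially with the size of the matrix; see \cite{Adly26} for a recent account. The problem was extended to tensors by Song and Qi \cite{SQ16} and by Ling, He and Qi \cite{LHQ16}, and it was studied further in \cite{FNZ18}.

Let $\A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. We write $\A x^{m-1}$ for the vector with components $\sum_{i_2,\ldots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$, and we put $\A x^m=x^\top\A x^{m-1}$ and $x^{[m-1]}=(x_1^{m-1},\ldots,x_n^{m-1})^\top$.

\begin{definition}[\cite{LHQ16,SQ16}]
A pair $(\lambda,x)\in\R\times(\R^n\setminus\{0\})$ is a \emph{Pareto eigenpair} of $\A$ if
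\begin{equation}\label{EiCP}
x\ge0,\qquad \lambda x^{[m-1]}-\A x^{m-1}\ge0,\qquad \langle x,\lambda x^{[m-1]}-\A x^{m-1}\rangle=0 .
\end{equation}
The set $\sigma(\A)$ of all such $\lambda$ is the \emph{Pareto spectrum} of $\A$.
\end{definition}

A tensor with nonpositive off-diagonal entries is a \emph{$Z$-tensor}. Ling, He and Qi \cite[Sect.~4]{LHQ16} proved that a $Z$-tensor has at most $\rho_n:=2^n-1$ Pareto eigenvalues, and they exhibited a symmetric one of order three which attains this bound. On the other hand, a symmetric tensor has only
$$
d=d_{m,n}:=\binom{n+m-1}{m}
$$
free entries, a number that is polynomial in $n$. Their example therefore suggests an inverse problem: \emph{can a symmetric $Z$-tensor be recovered from its Pareto spectrum?} The spectrum is given as a set, with no information on the eigenvectors or their supports. The best one can hope for is thus recovery up to a permutation of $\{1,\ldots,n\}$.

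Several inverse problems of a related kind have been considered. Gajardo and Seeger \cite{GS13} gave algorithms for constructing a matrix with prescribed Pareto eigenvalues, and Fernandes, J\'udice and Trevisan \cite{FJT17} proposed these eigenvalues as a means of distinguishing graphs. Delmas, Dronnier and Zitt \cite{DDZ24} showed that the spectral radii of the principal submatrices of a nonnegative matrix, labelled by their index sets, carry the same information as the principal minors. For tensors, the existing work uses all the complex eigenvalues. Ye and Hu \cite{YH17} found the formats in which they can be prescribed generically. Galuppi, Gesmundo, Turatti and Venturello \cite{GGTV23} conjectured that only finitely many symmetric tensors of order $m\ge3$ share a characteristic polynomial, and proved this for $n=2$ and for $m=n=3$. We know of no earlier result on the recovery of a higher-order tensor from its Pareto spectrum.

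The higher order matters even if the supports are revealed. For a symmetric $Z$-matrix, the Pareto eigenvalues with supports of size one and two give the entries directly. For $m\ge3$, a pair of indices carries $m-1$ off-diagonal entries but only one new Pareto eigenvalue, so the missing information has to come from large supports.

This paper makes three contributions. The first is a formula for the number of independent functions in any collection of eigenvalues of principal sub-tensors of a generic symmetric tensor (Theorem \ref{ThRank}). The second is that the Pareto spectra of symmetric $Z$-tensors have the dimension predicted by counting parameters, with no exceptional formats (Theorem \ref{ThDim}). The third, which is our main result, is that the inverse problem generically has a unique solution when $d<2^n-2^{n-m}$ (Theorem \ref{ThUnique}). For each order $m$, these results settle the question of generic uniqueness in all dimensions but at most one.

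The paper is organized as follows. Section \ref{SecMono} determines the monodromy of the eigenpairs of principal sub-tensors, and Section \ref{SecRel} derives the independence criterion from it. Section \ref{SecDim} treats the dimension of the set of Pareto spectra and locates the threshold. Uniqueness is proved in Section \ref{SecUnique}, where we also show that genericity cannot be dropped. Section \ref{SecCon} contains some concluding remarks.

\medskip
\noindent{\bf Notation.} Throughout, $m\ge3$, $n\ge2$ and $N:=\{1,\ldots,n\}$. We identify a symmetric tensor $\A$ with the form $f(x)=\A x^m$, so that $\A x^{m-1}=\nabla f(x)/m$, and we write $\sigma(f)=\sigma(\A)$. The unit tensor corresponds to $q(x):=\sum_ix_i^m$. Let $V$ and $V_\R$ be the $d$-dimensional spaces of complex and real forms of degree $m$. For $J\subseteq N$, we regard $\C^J$ as a coordinate subspace of $\C^n$. We let $V_J$ be the space of forms of degree $m$ in the variables $x_j$, $j\in J$, and $f_J\in V_J$ the restriction of $f$ to $\C^J$. Thus $f_J$ is the principal sub-tensor $\A_J$, and its gradient is taken in the variables of $J$. The support of a monomial is the set of indices of its variables. A property is \emph{generic} if it holds outside a proper algebraic subset; in particular, it then holds almost everywhere. Differentials are denoted by $D$.

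\section{Monodromy of the eigenpairs of principal sub-tensors}\label{SecMono}

In this section, we show that analytic continuation permutes the eigenpairs of the different principal sub-tensors independently of one another. We use the classical method of generating a monodromy group by transpositions; see Harris \cite{Har79}.

For a nonempty $J\subseteq N$, a \emph{$J$-eigenpair} of $f\in V$ is a pair $(\lambda,[x])\in\C\times\mathbb P(\C^J)$ with
\begin{equation}\label{Jeig}
\nabla(\lambda q_J-f_J)(x)=0 .
\end{equation}
The disjoint union over $J$ of these sets of pairs is the set of \emph{principal eigenpairs} of $f$. Every $f_J$ has at least one and only finitely many eigenvalues \cite{Qi05}.

Let $W_J$ be the set of triples $(f,\lambda,[x])$ satisfying \eqref{Jeig}, and let $\pi_J:W_J\to V$ be the projection. For fixed $[x]$, system \eqref{Jeig} consists of $|J|$ independent linear conditions on $(f,\lambda)$. Hence $W_J$ is a vector bundle over $\mathbb P(\C^J)$, and it is smooth and irreducible of dimension $d$. The map $\pi_J$ is onto. It is also proper, since $\nabla q_J$ vanishes only at the origin, which bounds $|\lambda|$ by a multiple of $\|f\|$. Let $R_J$ be the set of critical points of $\pi_J$, and put
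$$
\Delta_J:=\pi_J(R_J),\qquad \Delta:=\bigcup_J\Delta_J .
$$
These are proper algebraic subsets of $V$, and $\pi_J$ is a finite covering over $V\setminus\Delta_J$. If $|J|=1$, then $\pi_J$ is an isomorphism.

\begin{lemma}\label{LemTan}
At every point $(f,\lambda,[x])$ of $W_J$, the following statements hold:
\begin{itemize}
\item[(1)] each tangent vector $(\dot f,\dot\lambda,\dot x)$ satisfies $q(x)\dot\lambda=\dot f(x)$;
\item[(2)] the image of $D\pi_J$ contains every $g\in V$ with $\nabla g_J(x)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The tangent vectors are the solutions of
$$
\nabla(\dot\lambda q_J-\dot f_J)(x)+\nabla^2(\lambda q_J-f_J)(x)\,\dot x=0 .
$$
Multiply by $x^\top$. By Euler's identity and \eqref{Jeig}, the second term vanishes, and (1) follows. For (2), take $(\dot f,\dot\lambda,\dot x)=(g,0,0)$.
\end{proof}

If $f\notin\Delta_J$, then $\dot f$ is arbitrary in (1). Therefore $q(x)\ne0$, and $\lambda$ is locally an analytic function of $f$ with
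\begin{equation}\label{Dlambda}
D\lambda(g)=g(x)/q(x),\qquad g\in V .
\end{equation}

\begin{lemma}\label{LemBranch}
Let $\Gamma\subseteq\Delta_J$ be an irreducible hypersurface of $V$. Then:
\begin{itemize}
\item[(1)] $\Gamma$ is not contained in $\Delta_I$ for any $I\ne J$;
\item[(2)] a small loop around a general point of $\Gamma$ acts on the $J$-eigenpairs as a transposition.
\end{itemize}
\end{lemma}

\begin{proof}
Here $|J|\ge2$. We first describe $R_J$ in the chart $x_j=1$, for $j\in J$. Let $y\in\C^{J\setminus\{j\}}$ collect the other coordinates of $x$, and let $h$ be the polynomial obtained from $\lambda q_J-f_J$ by setting the $j$-th variable equal to $1$. Then \eqref{Jeig} reads $h(y)=0$, $\nabla h(y)=0$. Equivalently,
$$
h(z)=P_2(z-y)+\cdots+P_m(z-y),
$$
where $P_s$ is a form of degree $s$ and $P_m=\lambda q_{J\setminus\{j\}}-f_{J\setminus\{j\}}$. Thus the chart is an affine space with coordinates
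$$
y,\quad\lambda,\quad P_2,\ldots,P_{m-1},\quad f_{J\setminus\{j\}},\quad f-f_J .
$$
Note that $P_2$ is among them because $m\ge3$. Up to a nowhere vanishing factor, the Jacobian determinant of $\pi_J$ equals that of the equations $(h(y),\nabla h(y))$ with respect to $(\lambda,y)$. As $\nabla h(y)=0$, the latter is
\begin{equation}\label{Jac}
\Big(1+\sum_{i\in J\setminus\{j\}}y_i^m\Big)\det\nabla^2P_2 .
\end{equation}
This polynomial has no repeated factor, is divisible by no $y_i$, and does not involve $f_{J\setminus\{j\}}$.

(1) We have $\Gamma=\pi_J(R)$ for some irreducible component $R$ of the hypersurface $R_J$. Fix $j\in J$. By \eqref{Jac} in another chart, the irreducible hypersurface $\{x_j=0\}$ of $W_J$ is not contained in $R_J$. So $R$ meets the chart $x_j=1$, and \eqref{Jac} shows that $f_{J\setminus\{j\}}$ takes all values on $R$, hence on $\Gamma$. The irreducible equation of $\Gamma$ therefore cannot involve only coefficients of $f_{J\setminus\{j\}}$. It does involve only coefficients of $f_J$, because membership in $\Delta_J$ depends only on $f_J$. Consequently, $J$ is the union of the supports of the monomials whose coefficients occur in this equation. Thus $\Gamma$ determines $J$.

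(2) Let $f$ be a general point of $\Gamma$. Since $\dim\pi_J^{-1}(\Gamma)\le d-1$, the fibre over $f$ is finite. Let $w$ be a critical point in this fibre. By the generality of $f$, the set $R_J$ is smooth at $w$ and is mapped locally isomorphically onto $\Gamma$, and \eqref{Jac} vanishes at $w$ to first order. In suitable local coordinates, $\pi_J$ is therefore the map $(t,s)\mapsto(t,s^2)$ with $t\in\C^{d-1}$, and the image of $D\pi_J(w)$ is the tangent hyperplane $T_f\Gamma$.

It remains to show that $w$ is unique. Two critical points over $f$ would have different eigenvectors $[x]\ne[x']$, since an eigenvector determines its eigenvalue. By Lemma \ref{LemTan}(2), $T_f\Gamma$ would contain all $g$ with $\nabla g_J(x)=0$ and all $g$ with $\nabla g_J(x')=0$. These forms span $V$. Indeed, choose coordinates on $\C^J$ in which $x$ and $x'$ are the first two basis vectors. A monomial whose gradient vanishes at neither of them has degree at least $m-1$ in each of the first two variables, which is impossible as $2m-2>m$. This contradiction completes the proof.
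\end{proof}

\begin{theorem}\label{ThMono}
Let $f\in V\setminus\Delta$, and let $E_J$ be its set of $J$-eigenpairs. The loops in $V\setminus\Delta$ based at $f$ induce on the principal eigenpairs the full product $\prod_J{\rm Sym}(E_J)$ of symmetric groups.
\end{theorem}

\begin{proof}
Since $V$ is simply connected, the fundamental group of $V\setminus\Delta$ is generated by conjugates of small loops around general points of the hypersurfaces in $\Delta$. By Lemma \ref{LemBranch}, each of them acts as a transposition on one $E_J$ and trivially on the others. The action on each $E_J$ is transitive, because $\pi_J^{-1}(V\setminus\Delta)$ is Zariski open in the irreducible variety $W_J$ and hence connected. A permutation group generated by transpositions is the product of the symmetric groups of its orbits.
\end{proof}

\section{Relations among Pareto eigenvalues}\label{SecRel}

In this section, we compute the rank of any collection of the differentials \eqref{Dlambda}. We begin with the eigenvectors of a single sub-tensor, for which we use the determinantal description found, e.g., in \cite{ASS17}.

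\begin{lemma}\label{LemSpan}
If $f\notin\Delta_J$, then no nonzero form in $V_J$ vanishes at all $J$-eigenvectors of $f$.
\end{lemma}

\begin{proof}
We may assume $k:=|J|\ge2$. Let $\mathfrak a$ be the ideal generated by the $2\times2$ minors of the $2\times k$ matrix with rows $\nabla q_J$ and $\nabla f_J$. In the chart $x_j=1$, system \eqref{Jeig} amounts to these minors together with $\lambda=\partial_jf_J(x)/m$. The projective scheme defined by $\mathfrak a$ is thus the fibre $\pi_J^{-1}(f)$, which is nonempty, finite and reduced. In particular, $\mathfrak a$ has codimension $k-1$.

By the theorem of Eagon and Northcott \cite{EN62}, the ideal of maximal minors of a $2\times k$ polynomial matrix is unmixed whenever it has codimension $k-1$. Hence $\mathfrak a$ is saturated, and so it is the full homogeneous ideal of the set of eigenvectors. Its generators have degree $2m-2>m$, which proves the claim.
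\end{proof}

For a family $G$ of subsets of $N$, let $M(G)$ be the set of monomials of degree $m$ whose support is contained in some member of $G$. For a set $G$ of principal eigenpairs, $M(G)$ refers to their index sets, and $r(G)$ denotes the dimension of the span of the differentials $D\lambda$ of their eigenvalues.

We need Rado's theorem \cite{Rado42} in its deficiency form \cite[Ch.~7]{Welsh76}: if $X_1,\ldots,X_s$ are finite subsets of a vector space, then the largest number of linearly independent vectors that can be selected, at most one for each index $i$, from the sets $X_i$ is
$$
\min_{G\subseteq\{1,\ldots,s\}}\Big\{s-|G|+\dim{\rm span}\bigcup_{i\in G}X_i\Big\}.
$$

\begin{theorem}\label{ThRank}
There is a nonempty Zariski open set $U\subseteq V\setminus\Delta$ such that every $f\in U$ has the following properties:
\begin{itemize}
\item[(1)] each $J$-eigenvector has support exactly $J$;
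\item[(2)] different principal eigenpairs have different eigenvalues;
\item[(3)] for every set $F$ of principal eigenpairs,
\begin{equation}\label{Rank}
r(F)=\min_{G\subseteq F}\big\{|F\setminus G|+|M(G)|\big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Property (1) holds outside the images of the hypersurfaces $\{x_j=0\}\subset W_J$, $j\in J$, and these images have dimension less than $d$.

We turn to (3). By \eqref{Dlambda}, the differentials belonging to $G$ depend only on the coefficients of the monomials in $M(G)$. Hence $r(F)$ is at most the right-hand side of \eqref{Rank}. This number, say $\nu$, depends only on the list $J_1,\ldots,J_s$ of the index sets of the members of $F$.

Fix such a list. Let $Y\to V\setminus\Delta$ be the finite covering whose fibre consists of all $s$-tuples of distinct principal eigenpairs with index sets $J_1,\ldots,J_s$. By Theorem \ref{ThMono}, the smooth variety $Y$ is connected, and therefore irreducible.

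Take any $f\notin\Delta$, and let $X_i$ be the set of differentials of all its $J_i$-eigenvalues. By Lemma \ref{LemSpan}, $X_i$ spans the space of all linear functionals of $g$ that depend only on $g_{J_i}$. Thus $\bigcup_{i\in G}X_i$ spans a space of dimension $|M(\{J_i:i\in G\})|$. Rado's theorem provides $\nu$ independent differentials, taken for different indices $i$. They belong to distinct eigenpairs. No set $J$ occurs in the list more than $|E_J|$ times, so these eigenpairs can be completed to a point of $Y$.

The rank is therefore $\nu$ at some point of $Y$. By irreducibility, the points of smaller rank form a subvariety of dimension less than $d$. We remove the closure of its image from $V$. As there are only finitely many lists, this proves (3).

Finally, \eqref{Rank} gives $r(F)=2$ whenever $|F|=2$. So the difference of the two eigenvalues is not identically zero on the corresponding variety $Y$, and (2) follows in the same way.
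\end{proof}

\begin{remark}
By the Jacobian criterion, \eqref{Rank} says that the eigenvalues in $F$ are algebraically independent functions of the tensor if and only if $|G|\le|M(G)|$ for all $G\subseteq F$. This is Hall's condition for assigning to them distinct monomials supported in their index sets. The statement is false for $m=2$: the three eigenvalues and the three diagonal entries of a symmetric $3\times3$ matrix satisfy the condition, but they are related by the trace.
\end{remark}

By \cite[Sect.~4]{LHQ16}, or directly from \eqref{EiCP}, the Pareto eigenpairs of a real tensor $\A$ are given by the real $J$-eigenpairs that have a representative $x$ with
\begin{equation}\label{Signs}
x_j>0\quad(j\in J),\qquad (\A x^{m-1})_i\le0\quad(i\notin J).
\end{equation}
Theorem \ref{ThRank} thus solves the local inverse problem for generic symmetric tensors of any sign pattern.

\begin{corollary}\label{CorLocal}
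Let $f\in U\cap V_\R$, and let $F$ be the set of its principal eigenpairs which are Pareto eigenpairs. Near $f$, the real symmetric tensors with Pareto spectrum $\sigma(f)$ form an analytic manifold of dimension $d-r(F)$, where $r(F)$ is given by \eqref{Rank}.
\end{corollary}

\begin{proof}
Under a small real perturbation, the principal eigenpairs vary analytically, and each one remains real or remains nonreal. None of the quantities in \eqref{Signs} vanishes, by Theorem \ref{ThRank}(1) applied to $J$ and to $J\cup\{i\}$. Hence the Pareto eigenpairs of a nearby tensor are the continuations of those in $F$. Their eigenvalues are distinct, so the spectrum is preserved exactly when each of them is. The constant rank theorem gives the result.
\end{proof}

\section{Dimension of the set of Pareto spectra}\label{SecDim}

In this section, we specialize to $Z$-tensors. Let $\Z\subset V_\R$ be the open cone of symmetric tensors whose off-diagonal entries are all negative. A generic symmetric $Z$-tensor belongs to $\Z$.

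The Perron--Frobenius theorem for tensors \cite{CPZ08} states, in particular, that a tensor with positive entries has a positive eigenvector, which is unique up to scaling. Apply it to $cq_J-f_J$ for large $c$. It follows that each $f\in\Z$ has, for each nonempty $J$, exactly one $J$-eigenpair
$$
\big(\lambda_J(f),x^{(J)}(f)\big)\qquad\text{with}\qquad x^{(J)}_j>0\ \ (j\in J),\qquad q(x^{(J)})=1 .
$$
The second condition in \eqref{Signs} holds automatically. Hence $\sigma(f)$ is the set of coordinates of
$$
\Lambda(f):=\big(\lambda_J(f)\big)_{J\in\cP},\qquad \cP:=\{J\subseteq N:J\ne\emptyset\}.
$$

To evaluate \eqref{Rank}, we need a counting lemma. For later use, we prove it also for the families
$$
\cP_S:=\{J\in\cP:S\not\subseteq J\},\qquad S\subseteq N,\quad |S|=m .
$$

\begin{lemma}\label{LemCount}
Let $n>m$, let $\cQ$ be $\cP$ or one of the $\cP_S$, and put $\varepsilon:=|\cQ|-|M(\cQ)|$. Then
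$$
|G|-|M(G)|\le\max\{\varepsilon,0\}\qquad\text{for all }G\subseteq\cQ .
$$
If $\varepsilon>0$, then equality holds only for $G=\cQ$.
\end{lemma}

\begin{proof}
A graded poset has the \emph{normalized matching property} if, for each subset of a level, the elements lying below it in the preceding level make up at least as large a proportion of their level. Boolean lattices have this property. By a theorem of Harper \cite{Harper74} and of Hsieh and Kleitman \cite{HK73}, a product of two posets has it if both factors have it and have log-concave level sizes. Now $\cP_S\cup\{\emptyset\}$ is the product of the poset of proper subsets of $S$ and the poset of all subsets of $N\setminus S$. Hence $\cQ\cup\{\emptyset\}$ has the property in both cases.

Let $\bar G\subseteq\cQ$ consist of all nonempty subsets of members of $G$, so that $M(\bar G)=M(G)$. Let $p_k$ be the number of $k$-element sets in $\cQ$ and, when $p_k>0$, let $\delta_k$ be the proportion of them that lie in $\bar G$. By the above, $\delta_k$ is nonincreasing in $k$. A given $k$-element set is the support of $w_k=\binom{m-1}{k-1}$ monomials of degree $m$. Since $1-w_k\le0$ for $k\le m$ and $1-w_k=1$ for $k>m$, we obtain
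$$
|G|-|M(G)|\le\sum_k\delta_kp_k(1-w_k)\le\delta_m\sum_kp_k(1-w_k)=\delta_m\varepsilon .
$$
This proves the inequality. If $\varepsilon>0$ and equality holds, then $\delta_m=1$, and so $\delta_k=1$ for all $k\le m$. Therefore $M(G)=M(\cQ)$, which gives $|G|=|\cQ|$.
\end{proof}

\begin{theorem}\label{ThDim}
Every $f\in\Z\cap U$ has exactly $\rho_n$ Pareto eigenvalues, and
$$
{\rm rank}\,D\Lambda(f)=\dim\Lambda(\Z)=\min\{d,\rho_n\}.
$$
Moreover, the following statements hold.
\begin{itemize}
\item[(1)] If $d\ge2^n$, then every $f\in\Z\cap U$ lies on a manifold of dimension $d-\rho_n\ge1$ consisting of symmetric $Z$-tensors with Pareto spectrum $\sigma(f)$.
\item[(2)] If $d<2^n$, then for generic $f\in\Z$ only finitely many $f'\in V_\R$ satisfy $\sigma(f)\subseteq\sigma(f')$.
\end{itemize}
\end{theorem}

\begin{proof}
The number of eigenvalues is given by Theorem \ref{ThRank}(2). By \eqref{Rank},
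$$
{\rm rank}\,D\Lambda(f)=\rho_n-\max_{G\subseteq\cP}\big\{|G|-|M(G)|\big\}.
$$
If $n\le m$, then every $J\in\cP$ is the support of a monomial, so the maximum is $0$ and $\rho_n\le d$. If $n>m$, the maximum is $\max\{\rho_n-d,0\}$ by Lemma \ref{LemCount}. In both cases, the rank is $\min\{d,\rho_n\}$. This is also the dimension of the semialgebraic set $\Lambda(\Z)$, since that dimension cannot be larger. Statement (1) now follows from Corollary \ref{CorLocal}.

For (2), consider the semialgebraic set
$$
T:=\{(f,f')\in(\Z\cap U)\times V_\R:\sigma(f)\subseteq\sigma(f')\}.
$$
For fixed $f'$, the finite set $\sigma(f')$ leaves finitely many possibilities for $\Lambda(f)$. On $\Z\cap U$, the map $\Lambda$ is a semialgebraic immersion, so its fibres are finite. Thus the projection $(f,f')\mapsto f'$ has finite fibres on $T$, and $\dim T\le d$. The tensors $f$ over which the other projection has an infinite fibre therefore form a set of dimension less than $d$.
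\end{proof}

The two cases of Theorem \ref{ThDim} are separated by the threshold
$$
n_m:=\min\{n\ge2:d_{m,n}<2^n\}.
$$

\begin{proposition}\label{PropThr}
We have $n_m\ge2m$, and $d_{m,n}<2^n-2^{n-m}$ for all $n>n_m$. As $m\to\infty$, the ratio $n_m/m$ tends to the root $\kappa=3.403\ldots$ of $(1+\kappa)^{1+\kappa}=(2\kappa)^\kappa$.
\end{proposition}

\begin{proof}
Put $t_n:=d_{m,n}/2^n$. Then $t_{n+1}/t_n=(n+m)/(2n)$, so $t_n$ first increases and then decreases to zero. We have $t_2=(m+1)/4\ge1$. The number $t_{2m-1}$ equals $35/32$ for $m=3$, and passing from $m$ to $m+1$ multiplies it by
$$
\frac{3(9m^2-1)}{8(m+1)(2m-1)}>1 .
$$
Hence $t_n\ge1$ for $2\le n\le2m-1$, that is, $n_m\ge2m$. For $n\ge2m$ we have $t_{n+1}\le\frac34t_n$, so $t_n<\frac34<1-2^{-m}$ whenever $n>n_m$. Finally, if $n/m\to s>1$, Stirling's formula gives $m^{-1}\log t_n\to(1+s)\log(1+s)-s\log(2s)$. This limit is strictly decreasing in $s$ and vanishes at $\kappa$.
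\end{proof}

\section{Uniqueness of the solution for the inverse problem}\label{SecUnique}

In this section, we pass from finitely many solutions to a single one. We first recover the unknown supports from the dependencies among the eigenvalues. A similar strategy was used for unlabelled distances by Gortler, Theran and Thurston \cite{GTT19}. We then vary the coefficients of the squarefree monomials
$$
\mu_S(x):=\prod_{i\in S}x_i,\qquad S\subseteq N,\quad|S|=m .
$$
The following lemma shows that these coefficients suffice to move the positive eigenvector freely.

\begin{lemma}\label{LemMove}
Let $n>m$ and $f_0\in\Z$, and let $L\subset\Z$ be a neighbourhood of $f_0$ in the affine space $f_0+{\rm span}\{\mu_S\}$. Then $\{x^{(N)}(f):f\in L\}$ contains a nonempty relatively open subset of $\{z\in\R^n:z>0,\ q(z)=1\}$.
\end{lemma}

\begin{proof}
For $z>0$, the vector with components $z_i\partial_i\mu_S(z)$ is $\mu_S(z)$ times the indicator vector of $S$. Since $n>m$, these indicator vectors span $\R^n$, and hence so do the gradients $\nabla\mu_S(z)$. Consider the linear system
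$$
\sum_St_S\nabla\mu_S(z)=\lambda_N(f_0)\nabla q(z)-\nabla f_0(z).
$$
Its right-hand side vanishes at $z=x^{(N)}(f_0)$. For $z$ close to this point with $q(z)=1$, it therefore has a solution so small that $f:=f_0+\sum_St_S\mu_S$ lies in $L$. Then $z$ is a positive eigenvector of $f$, and so $z=x^{(N)}(f)$.
\end{proof}

We now state and prove the main result of this paper.

\begin{theorem}\label{ThUnique}
Let $m\ge3$ and $n\ge2$, and assume that
\begin{equation}\label{Cond}
\binom{n+m-1}{m}<2^n-2^{n-m}.
\end{equation}
Then a generic symmetric $Z$-tensor $\A$ of order $m$ and dimension $n$ has the following property: every real symmetric tensor $\A'$ of the same order and dimension with $\sigma(\A)\subseteq\sigma(\A')$ is obtained from $\A$ by a permutation of $N$.
\end{theorem}

\begin{proof}
By Proposition \ref{PropThr}, we have $n\ge2m\ge m+3$. The tensors in $\Z$ without the stated property form a semialgebraic set, so it suffices to show that this set has empty interior. Suppose the contrary.

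A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on a nonempty open set is analytic on some ball; see \cite{BCR98}. We thus obtain an open ball $O\subset\Z\cap U$, sets $J'\in\cP$, and analytic maps $\phi:O\to V_\R$ and $y^{(J)}:O\to\R^n$, for $J\in\cP$, such that for all $f\in O$:
\begin{itemize}
\item $\phi(f)$ is not obtained from $f$ by a permutation of $N$;
\item $(\lambda_J(f),y^{(J)}(f))$ is a Pareto eigenpair of $\phi(f)$, with $q(y^{(J)})=1$ and with support $J'$.
\end{itemize}
The map $J\mapsto J'$ is not assumed to be injective. Applying Lemma \ref{LemTan}(1) on $W_J$ and on $W_{J'}$, we get
\begin{equation}\label{Chain}
g\big(x^{(J)}\big)=D\lambda_J(g)=\big(D\phi(g)\big)\big(y^{(J)}\big)\qquad\text{for all }g\in V_\R .
\end{equation}
By Theorem \ref{ThDim}, $D\Lambda$ is injective, so \eqref{Chain} shows that $D\phi$ is invertible. After shrinking the ball, we may therefore assume $\phi(O)\subset U$. The selected eigenpairs of $\phi(f)$ are distinct, since the numbers $\lambda_J(f)$ are. By \eqref{Chain}, each subfamily $G$ of $\cP$ has the same rank $r(G)$ whether it is computed at $f$ or at $\phi(f)$, and \eqref{Rank} applies at both points.

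\medskip
\emph{Step 1. $D\phi$ permutes the squarefree monomials up to scalars.} Fix $S$ with $|S|=m$. The set $M(\cP_S)$ consists of all monomials except $\mu_S$. Hence, by \eqref{Cond},
$$
|\cP_S|-|M(\cP_S)|=(2^n-2^{n-m}-1)-(d-1)>0 .
$$
Formula \eqref{Rank} at $f$, together with both assertions of Lemma \ref{LemCount}, now gives
\begin{equation}\label{Cyclic}
r(\cP_S)=r(\cP_S\setminus\{J\})=d-1\qquad\text{for every }J\in\cP_S .
\end{equation}
Next, compute $r(\cP_S)$ by \eqref{Rank} at $\phi(f)$. If a minimizing subfamily omitted some $J$, the same subfamily would give $r(\cP_S\setminus\{J\})\le d-2$, contrary to \eqref{Cyclic}. Therefore
$$
\big|M(\{J':J\in\cP_S\})\big|=d-1 .
$$
The single monomial missing from this set is squarefree. Otherwise, a squarefree monomial whose support contains its support would be missing as well. Denote the missing monomial by $\mu_{\tau(S)}$; the set $\tau(S)$ does not depend on $f$.

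The forms vanishing at all $y^{(J)}$, $J\in\cP_S$, make up a line by \eqref{Cyclic}, and this line contains $\mu_{\tau(S)}$. By \eqref{Chain}, it also contains $D\phi(\mu_S)$. Thus
\begin{equation}\label{Diag}
D\phi(\mu_S)=c_S\,\mu_{\tau(S)},\qquad \mu_S\big(x^{(J)}\big)=c_S\,\mu_{\tau(S)}\big(y^{(J)}\big)\quad(J\in\cP),
\end{equation}
where $c_S$ is an analytic function on $O$. Since $D\phi$ is invertible, $c_S$ has no zeros and $\tau$ is a permutation of the $m$-element subsets of $N$.

\medskip
\emph{Step 2. $\tau$ is induced by a permutation of $N$.} By \eqref{Diag}, $S\subseteq J$ holds if and only if $\tau(S)\subseteq J'$. So $\tau$ maps the $m$-element subsets of $J$ onto those of $J'$. On the sets with at least $m$ elements, the map $J\mapsto J'$ therefore preserves cardinality and is injective. In particular, $N'=N$, and $(N\setminus\{i\})'=N\setminus\{\theta(i)\}$ for a permutation $\theta$ of $N$. It follows that $i\notin S$ if and only if $\theta(i)\notin\tau(S)$, that is, $\tau(S)=\theta(S)$. After renumbering the variables of $\phi(f)$, we may assume that $\tau(S)=S$ for all $S$.

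\medskip
\emph{Step 3. The ratios $s_i:=y_i^{(N)}/x_i^{(N)}$ do not depend on the squarefree coefficients.} These ratios are positive, and \eqref{Diag} with $J=N$ gives
\begin{equation}\label{cS}
c_S=\prod_{i\in S}s_i^{-1}.
\end{equation}
Let $\partial_S$ denote differentiation on $O$ in the direction $\mu_S$, so that $\partial_S\phi=c_S\mu_S$. The equality of mixed partial derivatives yields $(\partial_Tc_S)\mu_S=(\partial_Sc_T)\mu_T$. Hence $\partial_Tc_S=0$ whenever $S\ne T$.

Fix $T$ and put $v_i:=\partial_T\log s_i$. By \eqref{cS}, we have $\sum_{i\in S}v_i=0$ for all $S\ne T$. Let $i\ne j$. Since $n\ge m+3$, there is an $(m-1)$-element set $H\subseteq N\setminus\{i,j\}$ which is not contained in $T$. Comparing $S=H\cup\{i\}$ with $S=H\cup\{j\}$, we find $v_i=v_j$. Thus all the $v_i$ are equal, and so they are zero.

\medskip
\emph{Step 4. $\phi$ is the identity.} Fix $f_0\in O$ and let $L:=O\cap(f_0+{\rm span}\{\mu_S\})$. By Step 3, the $s_i$ are constant on the convex set $L$. By Lemma \ref{LemMove} and homogeneity, a form that vanishes at $x^{(N)}(f)$ for all $f\in L$ is zero. We use this fact twice.

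First, the equalities $q(y^{(N)})=q(x^{(N)})=1$ show that $\sum_i(s_i^m-1)x_i^m$ is such a form. Hence $s_i=1$ for all $i$, so that $y^{(N)}=x^{(N)}$ and $c_S=1$ on $L$. Consequently, $\partial_S(\phi(f)-f)=0$ on $L$ for all $S$, and $g:=\phi(f)-f$ is the same form for all $f\in L$.

Second, by the complementarity condition in \eqref{EiCP},
$$
g\big(x^{(N)}(f)\big)=\phi(f)\big(y^{(N)}(f)\big)-f\big(x^{(N)}(f)\big)=\lambda_N(f)-\lambda_N(f)=0\qquad(f\in L).
$$
Hence $g=0$ and $\phi(f_0)=f_0$. This contradicts the choice of $\phi$ and completes the proof.
\end{proof}

Combining Theorems \ref{ThDim} and \ref{ThUnique} with Proposition \ref{PropThr}, we arrive at the following corollary.

\begin{corollary}\label{CorMain}
Let $\A$ be a generic symmetric $Z$-tensor of order $m\ge3$ and dimension $n\ge2$. Up to permutations of $N$, the number of real symmetric tensors of this order and dimension with Pareto spectrum $\sigma(\A)$ is infinite if $n<n_m$, finite if $n=n_m$, and one if $n>n_m$. It is also one for $n=n_m$ if \eqref{Cond} holds there.
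\end{corollary}

Condition \eqref{Cond} fails at $n=n_m$ only if $d/2^n$ falls in the short interval $[1-2^{-m},1)$. Table \ref{Tab} lists the thresholds for $m\le8$. In this range, the condition fails for $(m,n)=(3,6)$ and $(4,9)$. For such formats we have proved finiteness, but not uniqueness.

\begin{table}[!htb]
\centering
\caption{The threshold $n_m$ and condition \eqref{Cond} at $n=n_m$.}\label{Tab}
\smallskip
\begin{tabular}{ccrrrc}\toprule
$m$&$n_m$&$d_{m,n}$&$2^n-2^{n-m}$&$2^n$&\eqref{Cond} holds\\\midrule
3&6&56&56&64&no\\
4&9&495&480&512&no\\
5&13&6188&7936&8192&yes\\
6&16&54264&64512&65536&yes\\
7&19&480700&520192&524288&yes\\
8&23&5852925&8355840&8388608&yes\\\bottomrule
\end{tabular}
\end{table}

The next example shows that, for $m\ge4$, genericity is needed in every dimension, even when all $\rho_n$ Pareto eigenvalues are distinct. It starts from the order-$m$ version of the rank-one example in \cite[Sect.~4]{LHQ16}.

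\begin{example}
Let $m\ge4$ and $\xi_i:=2^i$, and consider
$$
f_t(x):=-\Big(\sum_{i=1}^n\xi_i^{m-1}x_i\Big)^m+t\,x_1^{m-3}x_2(2x_1-x_2)^2 .
$$
For small $|t|$, we have $f_t\in\Z$. The vector $(\xi_j)_{j\in J}$ is a positive $J$-eigenvector of $f_0$, with eigenvalue $-(\sum_{j\in J}2^{mj})^{m-1}$, and these $\rho_n$ numbers are distinct. If $\{1,2\}\not\subseteq J$, the second term of $f_t$ restricts to zero on $\C^J$. If $\{1,2\}\subseteq J$, its gradient vanishes at $(\xi_j)_{j\in J}$. Therefore $\Lambda(f_t)=\Lambda(f_0)$, and a whole segment of symmetric $Z$-tensors shares one Pareto spectrum.
\end{example}

\section{Conclusions}\label{SecCon}

This paper has examined how much of a symmetric $Z$-tensor is recorded in its Pareto spectrum. For $m\ge3$, the eigenvalues of the principal sub-tensors of a generic symmetric tensor are as independent as their index sets allow. As a result, the Pareto spectrum determines a generic symmetric $Z$-tensor up to finitely many choices exactly when it has at least as many elements as the tensor has free entries, and one more dimension always suffices for uniqueness.

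Three questions remain open. We do not know whether uniqueness holds at $n=n_m$ in the formats where \eqref{Cond} fails. For nonsymmetric $Z$-tensors, positive diagonal similarity preserves the Pareto spectrum, and a counterpart of Lemma \ref{LemSpan} would be needed. Finally, our proof of uniqueness gives no efficient method for reconstructing the tensor from its spectrum.

\end{document}
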